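# SEMISTABLE PROGRAMMING: APPROXIMATE STATIONARY POINTS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A semistable program minimizes a linear function of a complex matrix subject to linear equations and to the condition that all eigenvalues lie in the closed right half-plane. Burke and Overton introduced these nonconvex, non-Lipschitz problems as a generalization of semidefinite programs and derived first-order optimality conditions for them. We show that these conditions can be met approximately in polynomial time, with no assumption on Jordan structure and no constraint qualification. Given a feasible point of norm at most $R-1$, a randomized interior method finds a stable matrix, with cost at most $\epsilon$ higher, that satisfies the linear equations to within $\epsilon$. Either this matrix has norm greater than $R$, or it comes with a dual matrix whose adjoint is exactly a polynomial in it and which satisfies the other optimality conditions to within $\epsilon$. For normalized data, the expected number of real-number operations, counting a Schur factorization as one, is polynomial in the dimension, $R$ and $1/\epsilon$. As $\epsilon\to0$, all accumulation points of these approximate solutions satisfy the Fritz John conditions of Burke and Overton. The main tool is a random walk along holomorphic curves, which makes polynomial progress even where the feasible set is exponentially thin.

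## 1. INTRODUCTION

Give the space $\mathbf M^n$ of complex $n\times n$ matrices the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$ and the associated norm. Write $\alpha(X)$ for the spectral abscissa, the largest real part of an eigenvalue of $X$, and $\Pi$ for the open right half-plane. We call $X$ *stable* if its eigenvalues lie in $\Pi$, and *semistable* if they lie in the closure of $\Pi$. A *semistable program* is a problem

$$\min\ \langle C,X\rangle\quad\text{subject to}\quad \langle A_k,X\rangle=b_k\ \ (k=1,\dots,m),\quad X\text{ semistable}.\tag{1.1}$$

This class contains semidefinite programming and the minimization of $\alpha$ over an affine family of matrices.

Burke and Overton [BO01, Theorem 10.1] showed that at a local minimizer $X$ there are multipliers $\eta\ge0$, $Y$ and $y$, not all zero, with

$$\eta C=Y+\sum_k y_kA_k,\qquad Y\in\mathcal K(X).\tag{1.2}$$

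Here $\mathcal K(X)=\{0\}$ if $X$ is stable. If $\alpha(-X)=0$, then

$$\mathcal K(X)=\operatorname{pos}\partial\alpha(-X)\ \cup\ \partial^\infty\alpha(-X),$$

where $\partial$ and $\partial^\infty$ denote the subgradients and horizon subgradients of [RW98, Chap. 8], and pos denotes the set of nonnegative multiples.

Solving (1.1) globally is NP-hard [BT97], and so is the special case of static output feedback stabilization [Löf26, ACNT26]. We ask whether the local conditions (1.2) can be met efficiently. The difficulty is that minimizers typically have multiple eigenvalues, and the feasible set is very thin near them. For example, let $J$ be the nilpotent Jordan block of order $n\ge3$, and consider

$$aI+J+te_ne_1^T,\qquad a>0,$$

whose eigenvalues are $a$ plus the $n$th roots of $t$. This matrix is stable only if $|t|<(2a)^n$. At distance of order $a$ from $J$, therefore, the feasible set has exponentially small width. It is also curved, and the isospectral sets that it follows are singular at derogatory matrices.

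Existing methods handle this in various ways. Gradient sampling [BLO05] often works well, but the convergence theory given there is for locally Lipschitz functions. The smoothed spectral abscissa [VVMVD09] and the pseudospectral abscissa are better behaved. However, near a Jordan block of order $n$ they approximate $\alpha$ to within $\epsilon$ only when their parameter is of order $\epsilon^n$ or smaller. Other methods use convex inner approximations [ONV13] or optimize over Schur vectors [NP21]. For nonconvex objectives on *convex* cones, interior methods find approximate first-order points in time polynomial in $1/\epsilon$ [Ye98, DS21], using the self-concordance theory of [NN94]. We know of no earlier bound of this kind for (1.1).

We prove such a bound. Theorem 5.1 treats an objective with a Lipschitz gradient and a given semistable starting point. In expected polynomial time, the method either leaves a prescribed ball or finds a stable $X$ at which the gradient is within $\epsilon$ of a matrix that is $\epsilon$-*complementary* to $X$, in the sense of Definition 2.1. Theorem 6.1 applies this to (1.1). Theorem 2.5 justifies the definition: every limit of such pairs satisfies $Y\in\mathcal K(X)$, whatever the Jordan structure of $X$. The constants in the complexity bound involve no eigenvalue multiplicities, gaps or condition numbers.

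The method combines a barrier, the log-determinant of the Lyapunov operator, with a volume potential. It tries to descend along a holomorphic curve. If the curve cannot be followed far enough, a random walk on that same curve increases the volume potential on average. Since linear functions are harmonic along the curve, the average cost of the walk is only of second order.

The result has limits. The linear equations in (1.1) are satisfied only to within $\epsilon$, and the iterates are complex even for real data. We do not bound the distance from the output to an exact solution of (1.2). The degree of the polynomial is large, and we have not tried to reduce it.

We conclude the introduction with some conventions. An *operation* is one of the following: a real arithmetic operation, comparison, square root or logarithm; a draw of a uniform point on the unit circle; an evaluation of the objective or its gradient; or a Schur factorization with a prescribed order of the eigenvalues. The letter $c$ denotes positive absolute constants, which may change from line to line. The imaginary unit is $\mathrm i$, and $\chi(X)$ is the characteristic polynomial $\det(\zeta I-X)$. Theorem numbers in [BO01] refer to the manuscript of September 1999.

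## 2. APPROXIMATE COMPLEMENTARITY AND THE SCHUR FORM

An eigenvalue of $Z$ is *active* if its real part is $\alpha(Z)$. By [BO01, Theorem 7.3], $Y$ is a regular subgradient of $\alpha$ at $Z$ if and only if the following three conditions hold:

- $\operatorname{tr}Y=1$;
- $Y^*$ vanishes on the generalized eigenspaces of the inactive eigenvalues;
- on the generalized eigenspace of each active eigenvalue, $Y^*$ acts as $\theta_1I+\theta_2N+\theta_3N^2+\cdots$, where $N$ is the nilpotent part of $Z$, $\theta_1\ge0$ and $\operatorname{Re}\theta_2\ge0$.

We need an approximate version that does not refer to the Jordan form.

**Definition 2.1.** A pair $(X,Y)$ is *$\epsilon$-complementary* if $X$ is stable and the following hold.

(C1) $Y^*=\phi(X)$ for a function $\phi$ that is holomorphic on $\Pi$ and satisfies $|\phi(\zeta)|\le\epsilon/\operatorname{Re}\zeta$ there.

(C2) Every eigenvalue of $Y$ has positive real part, and imaginary part at most $\epsilon$ in modulus.

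(C3) For some unitary $U$, the matrices $T=U^*XU$ and $S=U^*Y^*U$ are upper triangular,

$$\operatorname{Re}\big(s_{j,j+1}\overline{t_{j,j+1}}\big)\le\epsilon\qquad(1\le j<n),\tag{2.1}$$

and the points $z_j=\big(t_{jj},\,s_{jj}/(1+\|Y\|)\big)\in\mathbf C^2$ satisfy

$$\|z_i-z_j\|\le n\|z_i-z_k\|\qquad(i<j<k).\tag{2.2}$$

By (C1), $Y^*$ is a polynomial in $X$, so $Y$ has exactly the Toeplitz structure required of regular subgradients in [BO01, Theorem 4.3]. The bound on $\phi$ expresses complementarity, and (C2) and (2.1) replace the conditions on $\theta_1$ and $\theta_2$.

Condition (C1) is the hard one to achieve, and tests on the diagonal and superdiagonal of a Schur form cannot replace it. For $n=3$, the matrices $X=I+J$ and $Y^*=J^2$ commute, and $Y^*$ vanishes on both of these diagonals. Yet $\mathcal K(X)=\{0\}$.

Condition (2.2) only asks that nearby eigenvalues be listed together.

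**Lemma 2.2.** *Any $n$ points in $\mathbf C^2$ can be ordered so that (2.2) holds.*

*Proof.* Start with any point, and repeatedly append a point nearest to those already listed. For any $d\ge0$, join two points when their distance is at most $d$. Each component of this graph is listed completely before the next is begun. Taking $d=\|z_i-z_k\|$ gives (2.2). QED

The next lemma uses the $2\times2$ perturbation from the proof of [BO01, Theorem 8.2].

**Lemma 2.3.** *Let $X$ be stable with $\|X\|\le R$, where $R\ge1$, and let $T=U^*XU$ and $S=U^*Y^*U$ be upper triangular. Suppose that $|\operatorname{Im}s_{jj}|>\epsilon$ for some $j$, or that (2.1) fails. Then one can write down a matrix $D$ such that $\|D\|\le1$, $\langle Y,D\rangle\le-\epsilon/R$, and $X+\tau D$ is stable for all $\tau\ge0$.*

*Proof.* In the first case take $U^*DU=\pm\mathrm i\,e_je_j^T$, with the appropriate sign. In the second, take $U^*DU=-R^{-1}\overline{t_{j,j+1}}\,e_{j+1}e_j^T$ for an offending $j$. Only two eigenvalues then change. If they were $z\pm w$, they become

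$$z\pm\sqrt{w^2-\tau|t_{j,j+1}|^2/R}.$$

The quantity $(\operatorname{Re}\sqrt v)^2=(|v|+\operatorname{Re}v)/2$ does not increase when a positive number is subtracted from $v$. Hence the new real parts lie between the old ones. QED

To pass to the limit we need an algebraic fact, which is proved in Appendix A.

**Lemma 2.4.** *Let $N$ and $M$ be commuting, strictly upper triangular matrices with $\operatorname{Re}(M_{j,j+1}\overline{N_{j,j+1}})\le0$ for all $j$. Then $(N,M)$ is a limit of pairs $(N',M')$ in which $N'$ is similar to a single nilpotent Jordan block and*

$$M'=\theta_2N'+\theta_3N'^2+\cdots,\qquad\operatorname{Re}\theta_2\le0.$$

**Theorem 2.5.** *Let $(X_i,Y_i)$ be $\epsilon_i$-complementary, where $\epsilon_i\to0$. If $X_i\to X$ and $Y_i/(1+\|Y_i\|)\to Y$, then $X$ is semistable and $Y\in\mathcal K(X)$.*

*Proof.* Clearly $X$ is semistable and commutes with $Y^*$. Apply Cauchy's formula to $\phi_i(X_i)$ on a contour in $\Pi$ enclosing the eigenvalues of $X$ that lie in $\Pi$. By (C1), $Y^*$ vanishes on their generalized eigenspaces. This settles the case of stable $X$, so assume $\alpha(-X)=0$.

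Passing to a subsequence, assume that the unitary matrices in (C3) converge. We obtain simultaneous Schur forms $T$ and $S$ of $X$ and $Y^*$, with $s_{jj}\ge0$, for which (2.1) holds with $\epsilon=0$. By (2.2), equal pairs $(t_{jj},s_{jj})$ occur consecutively. The restriction of $(X,Y^*)$ to a joint generalized eigenspace is therefore simultaneously similar to a diagonal block $(tI+N,\ sI+M)$ of $(T,S)$, and Lemma 2.4 applies to $(N,M)$.

On each such subspace for which $t$ is imaginary, replace the pair by a nearby pair $(t'I+N',\ s'I+M')$. Here $(N',M')$ is given by the lemma, $s'>0$, and the numbers $t'$ are imaginary and distinct for different subspaces. Leave the other subspaces unchanged.

This produces pairs $(X',Y')$ arbitrarily close to $(X,Y)$. On each modified subspace the nilpotent part of $-X'$ is $-N'$. By the characterization quoted above, $Y'/\operatorname{tr}Y'$ is a regular subgradient of $\alpha$ at $-X'$. Hence $Y\in\operatorname{pos}\partial\alpha(-X)$ if $\operatorname{tr}Y>0$, and $Y\in\partial^\infty\alpha(-X)$ if $\operatorname{tr}Y=0$. QED

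## 3. THE BARRIER AND THE LOCAL NORM

Fix $R\ge2$. A monic polynomial of degree $n$ is called stable if its roots lie in $\Pi$. For stable $p$ and $\tilde p$, with roots $\lambda_j$ and $\tilde\lambda_k$, define

$$\kappa(p,\tilde p)=-\sum_{j,k}\log\big(\lambda_j+\overline{\tilde\lambda_k}\big),\qquad b(p)=\tfrac12\kappa(p,p)+n^2\log(2R+2),$$

using the principal logarithm. The function $\kappa$ is holomorphic in $p$ and antiholomorphic in $\tilde p$. Our barrier is

$$B(X)=b(\chi(X))=-\tfrac12\log\det(X\otimes I+I\otimes\overline X)+n^2\log(2R+2).$$

The additive constant makes $B$ positive on the ball $\|X\|\le R+1$.

Let $\mathcal P$ be the space of polynomials of degree less than $n$. For $p$ stable and $q\in\mathcal P$, let $v_q(t)$ be minus the sum of the residues of $e^{-t\zeta}q(\zeta)/p(\zeta)$. Then

$$\frac{q(\zeta)}{p(\zeta)}=\int_0^\infty e^{t\zeta}v_q(t)\,dt\qquad(\operatorname{Re}\zeta\le0).$$

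Define two norms on $\mathcal P$ by

$$\|q\|_p^2=\int_0^\infty t\,|v_q(t)|^2\,dt,\qquad |q|_p=\sup_{\operatorname{Re}\zeta\le0}\Big|\frac{q(\zeta)}{p(\zeta)}\Big|.$$

The first is the complex Hessian of $\kappa$:

$$\|q\|_p^2=\frac{\partial^2}{\partial s\,\partial\bar s}\,\kappa(p+sq,p+sq)\Big|_{s=0}.\tag{3.1}$$

Indeed, if the roots are simple and move with velocities $\dot\lambda_j$, then $v_q(t)=\sum_j\dot\lambda_je^{-t\lambda_j}$, and both sides equal $\sum_{j,k}\dot\lambda_j\overline{\dot\lambda_k}/(\lambda_j+\overline{\lambda_k})^2$. The general case follows by continuity. The discrete-time analogue of this metric is known in information geometry [CM15].

The following lemma takes the place of self-concordance. Its first inequality is a form of the Hankel singular value bound of [Glo84].

**Lemma 3.1.** *Let $p$ be stable. Then $|q|_p\le2\sqrt n\,\|q\|_p$ and $\|q\|_p\le\sqrt{8n}\,|q|_p$. The derivative $Db(p)$ has norm at most $cn^{3/2}$ with respect to $\|\cdot\|_p$. If $\|q\|_p\le1/(cn^3)$, then $p+q$ is stable,*

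$$|b(p+q)-b(p)-Db(p)q|\le cn^2\|q\|_p^2,$$

*and, for every nonzero $w\in\mathcal P$,*

$$\big|\log\big(\|w\|_{p+q}/\|w\|_p\big)\big|\le cn^{5/2}\|q\|_p.$$

*Proof.* For real $\omega$, consider the integral operator on $L^2(0,\infty)$ with kernel $e^{\mathrm i\omega(s+t)}v_q(s+t)$. Its rank is at most $n$, its Hilbert–Schmidt norm is $\|q\|_p$, and its trace is $\frac12(q/p)(\mathrm i\omega)$. The first inequality follows from this and the maximum principle.

If $|q|_p\le\frac12$, then $p+q$ has no zero outside $\Pi$. For any stable $\tilde p$,

$$\kappa(p+q,\tilde p)-\kappa(p,\tilde p)=-\sum_k\log\Big(1+\frac qp\big(-\overline{\tilde\lambda_k}\big)\Big),$$

which has modulus at most $n$. Since $\kappa(\tilde p,p)=\overline{\kappa(p,\tilde p)}$, we obtain

$$|\kappa(p+q,p+q')-\kappa(p,p)|\le2n\qquad\text{whenever }|q|_p,|q'|_p\le\tfrac12.$$

Cauchy's estimate and (3.1) give the second inequality. Cauchy's estimate also bounds the derivatives of $\kappa$ of order $j\le3$ by $cn^{1+j/2}$ on the set $\|q\|_p,\|q'\|_p\le1/(8\sqrt n)$. The remaining statements are the cases $j=1,2,3$. QED

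Now let $X$ be stable and $p=\chi(X)$. If $q=D\chi(X)E$, then $q/p=-\operatorname{tr}((\zeta I-X)^{-1}E)$, so $v_q(t)=\operatorname{tr}(e^{-tX}E)$. The *local norm* at $X$ is given by

$$\|E\|_X^2=\|E\|^2+\|D\chi(X)E\|_p^2=\|E\|^2+\operatorname{tr}\big((X\otimes I+I\otimes\overline X)^{-2}(E\otimes\overline E)\big).\tag{3.2}$$

Applied to the companion matrix of $p$, the same formula evaluates $\|\cdot\|_p$ on all of $\mathcal P$. The *volume potential* $V(X)$ is the logarithm of the determinant of the Hermitian form (3.2) in the standard basis of $\mathbf M^n$. It resembles the volumetric barrier of [Vai96], but we shall try to increase it.

**Lemma 3.2.** *Let $X$ be stable with $\|X\|\le R+1$. Let $p=\chi(X)$, and let $a$ be the smallest real part of an eigenvalue of $X$.*

*(a) If $a\le1$, then $B(X)\le n^2\log((2R+2)/a)$.*

*(b) The map $Z\mapsto\chi(Z)-p$ into $(\mathcal P,\|\cdot\|_p)$ and its first two derivatives are bounded by $e^{cnB(X)}$ on the ball $\|Z\|\le R+1$.*

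*(c) $0\le V(X)\le cn^2B(X)$.*

*Proof.* We have $2a\le|\lambda_j+\overline{\lambda_k}|\le2R+2$, with equality on the left for some $j=k$. This gives (a), and also

$$2B(X)\ge n^2\log(2R+2),\qquad 2B(X)\ge\log\frac1{2a}.$$

On the imaginary axis, $\max(1,|\zeta|)/|\zeta-\lambda_j|\le(2R+2)/a$. Hence $|q|_p$ is at most $((2R+2)/a)^n$ times the sum of the moduli of the coefficients of $q$. For $\|Z\|\le R+2$, the coefficients of $\chi(Z)$ are at most $(2R+4)^n$. Lemma 3.1 and Cauchy's estimate now give (b). Since $D\chi(X)$ has rank at most $n$, (c) follows from (b). QED

A small gradient in the local norm yields a dual matrix of the required form.

**Lemma 3.3.** *Let $f$ be differentiable at a stable matrix $X$, and let $\mu>0$. Let $g(X)$ be the norm of the derivative of $f+\mu B$ at $X$ with respect to $\|\cdot\|_X$. If $g(X)\le\mu/2$, then solving a linear system yields a matrix $Y$ such that $\|\nabla f(X)-Y\|\le\mu/2$, (C1) holds with $2n\mu$ in place of $\epsilon$, and the eigenvalues of $Y$ have positive real parts.*

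*Proof.* Let $E_0$ represent the derivative in the real inner product associated with (3.2), so that $\|E_0\|_X=g(X)$. Put $Y=\nabla f(X)-E_0$ and $v(t)=\operatorname{tr}(e^{-tX}E_0)$. For all $E$,

$$\langle Y,E\rangle=-\mu DB(X)E+\operatorname{Re}\int_0^\infty t\,\overline{v(t)}\operatorname{tr}(e^{-tX}E)\,dt.$$

Also $-DB(X)E=\operatorname{Re}\sum_k\operatorname{tr}((X+\overline{\lambda_k}I)^{-1}E)$. Hence $Y^*=\phi(X)$, where

$$\phi(\zeta)=\mu\sum_k\frac1{\zeta+\overline{\lambda_k}}+\int_0^\infty t\,\overline{v(t)}\,e^{-t\zeta}\,dt.$$

By the Cauchy–Schwarz inequality, the integral has modulus at most $\mu/(4\operatorname{Re}\zeta)$. This gives the bound on $\phi$. At $\zeta=\lambda_j$, all terms of the sum have positive real part, and the term $k=j$ contributes $\mu/(2\operatorname{Re}\lambda_j)$. Thus $\operatorname{Re}\phi(\lambda_j)>0$. QED

## 4. DESCENT ALONG HOLOMORPHIC CURVES

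In this section and the next we assume that $0<\epsilon\le1$, $L\ge1$, and that $f:\mathbf M^n\to\mathbf R$ satisfies

$$\|\nabla f(X)\|\le L,\qquad\|\nabla f(X)-\nabla f(Z)\|\le L\|X-Z\|\qquad(\|X\|,\|Z\|\le R+1).\tag{4.1}$$

Define

$$\epsilon_1=\frac\epsilon R,\qquad\sigma=\frac{\epsilon_1^2}{16L^2\sqrt n},\qquad\beta=n^2\log\frac{2R+2}\sigma,\qquad\mu=\frac{\epsilon_1^2}{64L\beta},$$

$$P=\frac{c_1n^6LR}{\mu},\qquad\rho=P^{-16},\qquad\nu=P^{-21}.$$

Here $c_1$ is an absolute constant, chosen large in comparison with all the constants $c$ and so that $P$ is an integer. The merit function is

$$F=f+\mu B-\nu V.$$

By Lemma 3.2(c),

$$F(X)\ge f(X)+\tfrac12\mu B(X)\ge f(X)\qquad(X\text{ stable},\ \|X\|\le R+1).\tag{4.2}$$

For the rest of the section, fix a stable $X$ with

$$\|X\|\le R,\qquad B(X)\le8LR/\mu,\qquad g(X)>\mu/2.\tag{4.3}$$

Our aim is to decrease $F$ by an inverse polynomial amount. Let $p=\chi(X)$, and give $\mathbf M^n\times\mathcal P$ the norm $(\|E\|^2+\|q\|_p^2)^{1/2}$. Embed the matrices in this space by

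$$\iota(Z)=(Z-X,\ \chi(Z)-p).$$

By Lemma 3.2, $V(X)\le P$, and $\iota$ and its first two derivatives are bounded by $2^P$ on the ball of radius $R+1$. This exponential bound is all that we know about the curvature of the embedding.

Let $\mathcal T$ be the range of $D\iota(X)$, and let $\pi(Z)$ and $\pi^\perp(Z)$ be the components of $\iota(Z)$ in $\mathcal T$ and $\mathcal T^\perp$. Where $D\pi(Z)$ is invertible, define the *tilt*

$$Q(Z)=D\pi^\perp(Z)\,D\pi(Z)^{-1}:\ \mathcal T\to\mathcal T^\perp,$$

and measure it in the Hilbert–Schmidt norm. Note that $Q(X)=0$. We call $Z$ *tame* if $Q(Z)$ is defined and $\|Q(Z)\|<1$. For tame $Z$,

$$\|E\|\le\|D\iota(Z)E\|\le\sqrt2\,\|D\pi(Z)E\|.\tag{4.4}$$

The real-linear functional

$$\ell(E,q)=\langle\nabla f(X),E\rangle+\mu Db(p)q$$

has norm at most $P$, and its restriction to $\mathcal T$ has norm $g(X)$. Let $e\in\mathcal T$ be the unit vector with $\ell(e)=-g(X)$.

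A *lift* is a holomorphic map $t\mapsto Z(t)$ from an open disk in $\mathbf C$ to the tame matrices such that $\pi(Z(t))=te$. A lift is determined by any one of its values, and it satisfies

$$\frac d{dt}\,\iota(Z(t))=e+Q(Z(t))e.\tag{4.5}$$

If $Z$ is tame and $\pi(Z)=t_0e$, let $d(Z)$ be the largest radius, not exceeding $\rho$, of a disk centered at $t_0$ that carries a lift through $Z$. We shall follow at most $P^4$ successive lifts, starting from $X$. By (4.5), all the points involved satisfy

$$\|\iota(Z)\|\le2P^4\rho=2P^{-12}.\tag{4.6}$$

They are stable by Lemma 3.1.

In Appendix B we prove that lifts can be computed.

**Lemma 4.1.** *Let $Z$ satisfy (4.6), with $\pi(Z)=t_0e$ and $\|Q(Z)\|\le\frac12$. Then $d(Z)\ge2^{-cP}$. Given $t_0$ and an approximation to $Z$ with error at most $2^{-c'P}$, where $c'$ is a suitable absolute constant, one can compute a number $r$ with*

$$d(Z)/100\le r\le d(Z)/2.$$

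*For any $t$ with $|t-t_0|\le r$ and any $N$, one can also compute $Z(t)$ with error at most $2^{-N}$. The number of operations is polynomial in $P$ and $N$.*

The next estimate shows that tilting is rewarded. Put

$$h(Z)=\ell(\iota(Z))-2\nu\log\big|\det\big(D\pi(Z)D\pi(X)^{-1}\big)\big|.$$

Then $h(X)=0$, and $h$ is harmonic along every lift.

**Lemma 4.2.** *If $Z$ is tame and satisfies (4.6), then*

$$(f+\mu B)(Z)-(f+\mu B)(X)\le\ell(\iota(Z))+P\|\iota(Z)\|^2,\tag{4.7}$$

$$F(Z)-F(X)\le h(Z)-\nu\log\big(1+\|Q(Z)\|^2\big)+5P^{-23}.\tag{4.8}$$

*Proof.* Inequality (4.7) follows from (4.1) and Lemma 3.1. Let $\tilde V(Z)$ be the log-determinant of the form $E\mapsto\|D\iota(Z)E\|^2$. This form differs from (3.2) at $Z$ only in using $\|\cdot\|_p$ in place of $\|\cdot\|_{\chi(Z)}$. By Lemma 3.1,

$$|V(Z)-\tilde V(Z)|\le cn^{9/2}\|\iota(Z)\|\le P\|\iota(Z)\|.$$

Since $D\iota^*D\iota=D\pi^*(I+Q^*Q)D\pi$, we have

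$$\tilde V(Z)-V(X)=2\log\big|\det\big(D\pi(Z)D\pi(X)^{-1}\big)\big|+\log\det\big(I+Q(Z)^*Q(Z)\big).$$

The last term is at least $\log(1+\|Q(Z)\|^2)$. Finally, $P\|\iota(Z)\|^2+\nu P\|\iota(Z)\|\le5P^{-23}$ by (4.6). QED

We now define a walk on circles, in the manner of [Mul56]. Martingales confined to complex varieties are used for a different purpose in [Kla17].

Start with $t_0=0$ and $Z_0=X$. Given $Z_i$, estimate $\|Q(Z_i)\|$ to within $\frac18$. Stop if the estimate exceeds $\frac38$, or if $i=P^4$. Otherwise $\|Q(Z_i)\|\le\frac12$, and Lemma 4.1 supplies a radius $r_i$. Choose $t_{i+1}$ uniformly on the circle $|t-t_i|=r_i$, and let $Z_{i+1}$ be the value at $t_{i+1}$ of the lift through $Z_i$. The $Z_i$ are exact points, of which the algorithm holds approximations. Write $Z_{\rm end}$ for the last one.

**Lemma 4.3.** *If $d(X)\le\rho/10$, then $\|Q(Z_{\rm end})\|\ge\frac14$ with probability at least $1/(cP)$.*

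*Proof.* Let $u_i=\log(\rho/d(Z_i))$, so that $u_0>2$. Since $d(Z_{i+1})\ge d(Z_i)/2$, Lemma 4.1 gives $u_i\le W$ for all $i$, where $W=cP$.

Suppose that $u_i>0$ and that the walk continues. Then $d(Z_i)<\rho$, so there is a point $t^*$, with $|t^*-t_i|=d(Z_i)$, to no neighborhood of which the lift through $Z_i$ extends. Lifts are unique, so $d(Z_{i+1})\le|t_{i+1}-t^*|$. That is,

$$u_{i+1}\ge u_i+\xi_i,\qquad\xi_i=-\log\Big|\frac{t_{i+1}-t^*}{t_i-t^*}\Big|.$$

Put $x=r_i/d(Z_i)\in[\frac1{100},\frac12]$. Then $|\xi_i|\le\log2$. Conditionally on the past, $\xi_i$ has mean zero and variance

$$\tfrac12\sum_{k\ge1}x^{2k}/k^2\ge1/20000.$$

Consider the martingale $M_i=u_0+\xi_0+\dots+\xi_{i-1}$. Stop it at the first time $\tau$ at which $M_i\le0$ or the walk ends. Up to this time $M_i\le u_i$, so the increments are well defined and $-1\le M_\tau\le W$. Optional stopping gives $\mathbb EM_\tau>2$ and $\mathbb E\tau\le20000\,W^2$. Therefore

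$$\mathbb P(M_\tau>0)\ge\frac2W,\qquad\mathbb P(\tau=P^4)\le\frac{20000\,W^2}{P^4}\le\frac1W.$$

With probability at least $1/W$, then, the walk ends before step $P^4$. In that event it was stopped by the test on the tilt. QED

We are now in a position to prove the main result of this section.

**Theorem 4.4.** *Let $X$ satisfy (4.3). In a number of operations polynomial in $P$, one can compute a random stable matrix $X'$ with $\|X'-X\|\le1$ and*

$$\mathbb EF(X')\le F(X)-P^{-23}.$$

*Proof.* Compute the radius $r_0$ for $Z_0=X$. There are two cases.

First suppose that $r_0\ge\rho/1000$. The lift through $X$ exists for $|t|<2r_0$, and the Schwarz lemma gives $\|Q(Z(t))\|\le|t|/(2r_0)$. By (4.5),

$$\|\iota(Z(t))-te\|\le|t|^2/(4r_0),\qquad\|\iota(Z(t))\|^2\le2|t|^2.$$

Take $t=\mu r_0/(2P)$. By (4.7), the change in $f+\mu B$ is at most

$$-\frac{\mu t}2+\frac{Pt^2}{2r_0}=-\frac{\mu^2r_0}{8P}\le-P^{-19},$$

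where we used $\mu\ge c_1/P$. The term $-\nu V$ increases by at most $\nu V(X)\le P^{-20}$. Hence $F(Z(t))\le F(X)-2P^{-23}$.

Now suppose that $r_0<\rho/1000$. Then $d(X)\le\rho/10$, and we run the walk. By the mean value property, $h(Z_i)$ is a martingale, so $\mathbb Eh(Z_{\rm end})=0$. By (4.8) and Lemma 4.3,

$$\mathbb EF(Z_{\rm end})-F(X)\le-\frac{\nu\log(17/16)}{cP}+5P^{-23}\le-2P^{-23},$$

since $\nu/P=P^{-22}$ and $P$ is large.

In either case, Lemma 3.1 and the bounds on $\iota$ show that $F$ is defined and Lipschitz, with constant $2^{cP}$, within distance $2^{-cP}$ of the exact point. We let $X'$ be an approximation to that point from Lemma 4.1, with $N$ a sufficiently large constant multiple of $P$. QED

## 5. MINIMIZING A SMOOTH FUNCTION OVER THE SEMISTABLE MATRICES

Given a semistable $X_0$, the algorithm sets $X=X_0+\sigma I$ and repeats the following steps.

1. If $\|X\|>R$, return $X$.
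2. If $g(X)>\mu/2$, compute $X'$ by Theorem 4.4. Replace $X$ by $X'$ if $F(X')<F(X)$, and go to step 1.
3. Compute $Y$ by Lemma 3.3, and a Schur form of $X$ ordered as in Lemma 2.2. If (C2) and (2.1) hold, return $(X,Y)$.
4. Otherwise take $D$ from Lemma 2.3, replace $X$ by $X+\frac{\epsilon_1}{4L}D+\sigma I$, and go to step 1.

In step 3, $Y^*$ is a function of $X$. Thus every Schur form of $X$ also triangularizes $Y^*$, and the points $z_j$ to be ordered do not depend on which one is used.

**Theorem 5.1.** *Let $0<\epsilon\le1$, $L\ge1$ and $R\ge2$. Let $f$ satisfy (4.1), and let $X_0$ be semistable with $\|X_0\|\le R-1$. The algorithm stops with probability one, and its expected number of operations is bounded by a fixed polynomial in $n$, $L$, $R$ and $1/\epsilon$. It returns a stable matrix $X$ with*

$$\|X\|\le R+1,\qquad f(X)\le f(X_0)+\epsilon.$$

*Either $\|X\|>R$, or it also returns a matrix $Y$ such that $(X,Y)$ is $\epsilon$-complementary and*

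$$\|\nabla f(X)-Y\|\le\epsilon.$$

*Proof.* Every step has length at most one, so all iterates satisfy $\|X\|\le R+1$.

Consider step 4, and let $X'$ be the new iterate. Since $\|\nabla f(X)-Y\|\le\mu/2\le\epsilon_1/4$, we have $\langle\nabla f(X),D\rangle\le-3\epsilon_1/4$. By (4.1),

$$f(X')\le f(X)-\frac{3\epsilon_1^2}{16L}+\frac{\epsilon_1^2}{32L}+L\sigma\sqrt n=f(X)-\frac{3\epsilon_1^2}{32L}.$$

The eigenvalues of $X'$ have real part at least $\sigma$, so $B(X')\le\beta$ by Lemma 3.2(a). Using (4.2),

$$F(X')\le f(X')+\mu\beta\le F(X)-\frac{\epsilon_1^2}{16L}\le F(X)-P^{-23}.$$

Thus $F$ never increases. The initial iterate also has $B\le\beta$, so every iterate satisfies

$$f(X)+\tfrac12\mu B(X)\le F(X)\le f(X_0)+L\sigma\sqrt n+\mu\beta\le f(X_0)+\epsilon.$$

This gives the bound on $f(X)$. Since $f(X)\ge f(X_0)-2LR$, it also gives $B(X)\le8LR/\mu$. Hence (4.3) holds whenever Theorem 4.4 is invoked.

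Rejecting an $X'$ in step 2 can only lower the expected value of $F$. So every pass that does not return decreases $F$ by at least $P^{-23}$ in conditional expectation. The values of $F$ lie in an interval of length at most $2LR+1\le P$. The expected number of passes is therefore at most $P^{24}+1$. Each pass takes polynomially many operations, and $P$ is bounded by a polynomial in $n$, $L$, $R$ and $1/\epsilon$.

Finally, $2n\mu\le\epsilon$. A pair returned in step 3 thus satisfies (C1) and the gradient bound by Lemma 3.3, and it satisfies (C2) and (C3) by construction. QED

The alternative $\|X\|>R$ is needed because $f$ may be unbounded below. It does not occur if the ball of radius $R$ contains every semistable $X$ with $f(X)\le f(X_0)+1$. This can always be arranged for the nearest stable matrix problem, in which $f(X)=\|X-A\|^2$.

## 6. SEMISTABLE PROGRAMMING

We return to (1.1). After scaling the objective and orthonormalizing the constraints, we may assume that $\|C\|\le1$ and that the $A_k$ are orthonormal. Write $\mathcal AX$ for the vector with components $\langle A_k,X\rangle$.

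**Theorem 6.1.** *Let (1.1) be normalized in this way. Let $0<\epsilon\le1$ and $R\ge2$, and let $X_0$ be feasible with $\|X_0\|\le R-1$. In an expected number of operations polynomial in $n$, $R$ and $1/\epsilon$, one can compute a stable matrix $X$ with*

$$\|X\|\le R+1,\qquad\|\mathcal AX-b\|\le\epsilon,\qquad\langle C,X\rangle\le\langle C,X_0\rangle+\epsilon.$$

*Either $\|X\|>R$, or one also obtains $Y$ and $y$ such that $(X,Y)$ is $\epsilon$-complementary and*

$$\Big\|C-Y-\sum_ky_kA_k\Big\|\le\epsilon.\tag{6.1}$$

*Proof.* Put $\gamma=6R/\epsilon^2$, and apply Theorem 5.1 to

$$f(X)=\langle C,X\rangle+\frac\gamma2\|\mathcal AX-b\|^2,\qquad L=1+2R\gamma.$$

The inequality $f(X)\le\langle C,X_0\rangle+\epsilon$ gives the bound on the cost. It also gives $\frac\gamma2\|\mathcal AX-b\|^2\le2R+1\le3R$, which is the bound on the residual. Inequality (6.1) holds with $y=\gamma(b-\mathcal AX)$. QED

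**Corollary 6.2.** *Suppose, in addition, that every feasible matrix whose cost is at most $\langle C,X_0\rangle$ has norm less than $R$. Then for all sufficiently small $\epsilon$ the second alternative of Theorem 6.1 holds. Every accumulation point of the outputs, as $\epsilon\to0$, is feasible, has cost at most $\langle C,X_0\rangle$, and satisfies (1.2) with $\eta+\|Y\|=1$.*

*Proof.* The outputs are bounded, and their accumulation points are feasible with cost at most $\langle C,X_0\rangle$. These points have norm less than $R$, which proves the first statement. Divide (6.1) by $1+\|Y\|$. The scaled multipliers are bounded, so a subsequence converges, and Theorem 2.5 applies. QED

In particular, $\eta>0$ whenever the span of the $A_k$ contains no nonzero element of $\mathcal K(X)$.

To minimize $\alpha(A(x))$ over an affine family, put $X=tI-A(x)$ and minimize $t$. Unless the problem is trivially unbounded, $t$ is an affine function of $X$. This gives a semistable program, and any $t\ge\|A(x_0)\|$ gives a feasible starting point. Theorem 6.1 then produces $x$, $t$ and a perturbation $\Delta$ with $\|\Delta\|\le\epsilon$ and $\alpha(A(x)+\Delta)<t$. The error in the linear equations is thus a backward error in the data. The example in Section 1 shows that $\alpha(A(x))$ itself may exceed $t$ by much more than $\epsilon$.

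It remains open whether one can also find, in polynomial time, a point within distance $\epsilon$ of an exact solution of (1.2) for data perturbed by at most $\epsilon$.

## APPENDIX A. PROOF OF LEMMA 2.4

Let the matrices have order $m$. The case $m=1$ is trivial, so let $m\ge2$ and $k=\lceil m/2\rceil$. We use two known theorems.

- *Baranovsky's theorem* [Bar01]. The variety of commuting pairs of nilpotent matrices is irreducible. Consequently, every such pair is a limit of pairs in which a prescribed member has a single Jordan block, and the other member is then a polynomial in it.
- *Walsh's coincidence theorem* [RS02, Section 3.4]. If a symmetric multiaffine polynomial vanishes at a point whose coordinates lie in a closed disk, then it vanishes at $(z,\dots,z)$ for some $z$ in that disk.

Put $H_z=(1+z)M+(1-z)N$.

**Lemma A.1.** *Under the hypotheses of Lemma 2.4, $H_z^k=0$ for some $z$ with $|z|\le1$.*

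*Proof.* For each $j<m$, the hypothesis gives a $z_j$ with $|z_j|\le1$ such that the $(j,j+1)$ entry of $H_{z_j}$ vanishes. Then $H_{z_j}$ maps the span of $e_1,\dots,e_{j+1}$ into the span of $e_1,\dots,e_{j-1}$. Taking $z_m=0$ if $m$ is odd, we get

$$H_{z_1}H_{z_3}\cdots H_{z_{2k-1}}=0.\tag{A.1}$$

Call $aM+bN$ a *form*, and identify it with $(a,b)\in\mathbf C^2$. Baranovsky's theorem has two consequences. First, the algebra $\mathbf C[N,M]$ has dimension at most $m$. Second, some nonzero form has vanishing $k$th power. Indeed, for an approximating pair, some $M'-\theta N'$ is divisible by $N'^2$, and we can normalize and pass to the limit.

Let $\mathfrak m$ be the ideal generated by $N$ and $M$, and let $h_j=\dim\mathfrak m^j/\mathfrak m^{j+1}$. Suppose that $h_j\le1$ for some $j\ge1$. Then this quotient is spanned by $H^j$ for some form $H$, and the next quotient is spanned by $H^{j+1}$. Since $1+\sum_{j\ge1}h_j\le2k$, it follows that $h_k\le1$ and $h_{k+1}\le1$.

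If $\mathfrak m^{k+1}=0$, then all products of $k$ forms are multiples of one matrix. Walsh's theorem, applied to (A.1), completes the proof.

Otherwise $h_k=h_{k+1}=1$. Multiplication by a form $H$ maps the $k$th quotient to the next by a scalar $w(H)$, where $w$ is a nonzero linear functional. Let $\Phi(H_1,\dots,H_k)$ be the coordinate of $H_1\cdots H_k$ in the $k$th quotient. The expression $w(H_0)\Phi(H_1,\dots,H_k)$ is symmetric in its $k+1$ arguments, so $\Phi$ is a nonzero multiple of $\prod_jw(H_j)$. The kernel of $w$, which is a line, therefore contains a factor of (A.1). It also contains the nonzero form whose $k$th power vanishes. These two forms are proportional. QED

**Lemma A.2.** *Let $H$ and $N$ be commuting nilpotent matrices of order $m\ge2$, with $H^k=0$. Then $(H,N)$ is a limit of pairs $(H',N')$ in which $N'$ has a single nilpotent Jordan block and $H'\in N'^2\,\mathbf C[N']$.*

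*Proof.* For a partition $\lambda$, let $\mathcal C_\lambda$ be the closure of the set of commuting pairs $(H,N)$ in which $H$ is nilpotent of Jordan type $\lambda$ and $N$ is arbitrary. That set is a vector bundle over a conjugacy class. Hence $\mathcal C_\lambda$ is irreducible, of dimension $|\lambda|^2$, where $|\lambda|$ is the order of the matrices.

Suppose that $H$ has $r_s$ Jordan blocks of size $s$. Its centralizer, modulo the radical, is $\prod_s\mathbf M^{r_s}$. An element with images $N_s$ has characteristic polynomial $\prod_s\chi(N_s)^s$. So the nilpotent elements of the centralizer form an irreducible variety of codimension $\sum_sr_s$.

We establish three facts about commuting nilpotent pairs $(H,N)$ of any order.

*(i) If $\lambda$ is obtained by grouping the block sizes of $H$ and summing each group, then $(H,N)\in\mathcal C_\lambda$.*

Triangularize each $N_s$, and associate its diagonal positions with the blocks of size $s$. Choose $D$ in the centralizer whose images are diagonal, with each diagonal entry equal to the index of the corresponding group. For $\tau\ne0$, the generalized eigenspaces of $N+\tau D$ have dimensions $\lambda_1,\lambda_2,\dots$. Apply Baranovsky's theorem on each of them, and let $\tau\to0$.

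*(ii) If $(H,N)\in\mathcal C_\lambda$ and $\lambda$ has $r$ parts, then $(H,N)$ is a limit of nilpotent pairs in $\mathcal C_\lambda$ whose first member has at most $r$ blocks.*

Throughout $\mathcal C_\lambda$, the second member has at most $r$ distinct eigenvalues. It is therefore nilpotent as soon as the traces of its first $r$ powers vanish. So every component of the nilpotent locus in $\mathcal C_\lambda$ has dimension at least $|\lambda|^2-r$. The nilpotent pairs whose first member has more than $r$ blocks form a set of smaller dimension.

*(iii) Suppose that $H^k=0$ and that $H$ has exactly $r$ blocks, of sizes $\lambda_j$. Then there is a commuting nilpotent pair $(\hat H,\hat N)$, in which $\hat H$ has block sizes $k-\lambda_j$, with the following property. If $(\hat H,\hat N)\in\mathcal C_{(\omega_1,\dots,\omega_r)}$, where $0\le\omega_j\le k$, then $(H,N)\in\mathcal C_{(k-\omega_1,\dots,k-\omega_r)}$.*

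Zero parts are ignored here. The construction is a version of linkage for modules. Let $\mathbf A=\mathbf C[x]/(x^k)$, and write the underlying space as $\mathbf A^r/\mathbf W$, with $x$ acting as $H$. Lift $N$ to an $\mathbf A$-linear map $\Gamma$ of $\mathbf A^r$. This map preserves $\mathbf W$. It is nilpotent, because modulo $x$ it is the map induced by $N$ on the cokernel of $H$. Let $(\hat H,\hat N)$ be the restriction of $(x,\Gamma)$ to $\mathbf W$.

Suppose that $(\hat H_i,\hat N_i)\to(\hat H,\hat N)$ through commuting pairs with $\hat H_i$ of type $\omega$. The $\mathbf A$-linear maps from $\mathbf W$ to $\mathbf A$ are exactly the maps

$$w\mapsto\sum_{j=0}^{k-1}\psi(\hat H^{k-1-j}w)\,x^j,$$

where $\psi$ is a linear functional. Replacing $\hat H$ by $\hat H_i$ in the components of the inclusion $\mathbf W\to\mathbf A^r$ gives maps $\jmath_i$. These converge to the inclusion and satisfy $\jmath_i\hat H_i=x\jmath_i$.

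By the same formula, composition with $\jmath_i$ is a linear map from $\operatorname{End}_{\mathbf A}(\mathbf A^r)$ to the fixed space of $r$-tuples of functionals. These linear maps converge. Their limit is onto, because $\mathbf A$ is self-injective. Hence there are $\Gamma_i\to\Gamma$ with $\Gamma_i\jmath_i=\jmath_i\hat N_i$. The pairs induced by $(x,\Gamma_i)$ on $\mathbf A^r/\jmath_i\mathbf W$ converge to $(H,N)$ in suitable bases. By the Smith normal form, their first members have block sizes $k-\omega_j$. This proves (iii).

We now show that the given pair lies in $\mathcal C_{(k,m-k)}$. Merge groups of block sizes for as long as their sums remain at most $k$. At most three groups remain, since four would give $m\ge2k+2$. By (i) and (ii), we may assume that $H$ has at most three blocks. If it has at most two, their sizes must be $k$ and $m-k$. If it has three, apply (iii); the new pair has order $3k-m$.

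If $m=2k$, the new pair lies in $\mathcal C_{(k)}$ by (i). Thus $(H,N)\in\mathcal C_{(k,k)}$.

If $m=2k-1$, the new pair has order $k+1$, and $\hat H$ has at least two blocks. It suffices to show that the new pair lies in $\mathcal C_{(k,1)}$, for then $(H,N)\in\mathcal C_{(k,k-1)}$. By (i) and (ii), we may assume that $\hat H$ has exactly two blocks, each of size at most $k$. A second application of (iii) gives a pair of order $k-1$, which lies in $\mathcal C_{(k-1)}$ by (i). Hence the new pair lies in $\mathcal C_{(k,1)}$, as required.

By (ii), we may finally assume that $H$ has type $(k,m-k)$. Then $H$ is the square of a nilpotent matrix with a single block. The nilpotent elements of the centralizer form an irreducible variety, so those with a single block are dense in it. For such an $N'$, the matrix $H$ is a polynomial in $N'$. Its constant and linear terms vanish, because $H$ is nilpotent with two blocks. QED

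*Proof of Lemma 2.4.* Take $z$ from Lemma A.1. If $z\ne-1$, apply Lemma A.2 to $(H_z,N)$, and put

$$M'=\frac{H'-(1-z)N'}{1+z}.$$

Then $\theta_2=-(1-z)/(1+z)$, which has nonpositive real part.

If $z=-1$, then $N^k=0$. Lemma A.2 approximates $(N,M)$ by pairs $(N'',M')$ in which $M'$ has a single block and $N''\in M'^2\,\mathbf C[M']$. For small $\tau>0$, put $N'=N''-\tau M'$. This matrix has a single block, and $M'$ is a polynomial in it with $\theta_2=-1/\tau$. QED

## APPENDIX B. PROOF OF LEMMA 4.1

By (4.4), $\|D\pi(Z)^{-1}\|\le\sqrt2$, and the first two derivatives of $\iota$ are bounded by $2^P$. Hence $Q$ is defined and $2^{cP}$-Lipschitz within distance $2^{-cP}$ of $Z$. The inverse function theorem then gives $d(Z)\ge2^{-cP}$.

The same bounds show that Newton's method for the equation $\pi(\cdot)=t_0e$ converges quadratically from the given approximation. We may therefore obtain $Z$ to any accuracy $2^{-N}$ at polynomial cost. The same is true of any other point on a lift, once it is known to within $2^{-c'P}$.

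Let $k=c''P$, where $c''$ is a large absolute constant. Let

$$z(s)=\sum_{j=0}^kz_js^j,\qquad q(s)=\sum_{j=0}^kq_js^j$$

be the Taylor polynomials of $Z(t_0+s)$ and $Q(Z(t_0+s))$. Their coefficients are found recursively, by power series arithmetic and by solving linear systems with the matrix $D\pi(Z)$. By Cauchy's estimate, the coefficients depend on $Z$ with Lipschitz constant $2^{cPk}$. So they too can be computed to any accuracy $2^{-N}$ at polynomial cost.

For $\delta=\rho,\rho/2,\rho/4,\dots$, estimate $\max_{1\le j\le k}\|q_j\|\delta^j$ to within $\frac12$. Accept the first $\delta$ for which the estimate is at most $\frac32$. By Cauchy's estimate, every $\delta\le d(Z)$ passes this test. Thus at most $cP$ values are tried, and the accepted value satisfies

$$\delta\ge d(Z)/2,\qquad\|q_j\|\le2\delta^{-j}\quad(1\le j\le k).$$

We claim that $d(Z)\ge\delta/20$, and that $z(s)$ is an accurate approximation to $Z(t_0+s)$ for $|s|<\delta/20$. By (4.5), $\|z_j\|\le2\delta^{1-j}$ for $j\ge1$. For $|s|\le\delta/2$ we therefore have $\|z(s)-Z\|\le2\delta$ and $\|q(s)\|\le3$. Consider the polynomials

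$$\pi(z(s))-(t_0+s)e\qquad\text{and}\qquad q(s)D\pi(z(s))-D\pi^\perp(z(s)).$$

Both are bounded by $2^{cP}$ on this disk, and both vanish to order $k+1$ at $s=0$. By the Schwarz lemma, they are bounded by $2^{cP-k}$ for $|s|\le\delta/4$.

For $|s|<\min(d(Z),\delta/4)$, let $\Delta(s)=\|z(s)-Z(t_0+s)\|$. The bound on the first polynomial, together with (4.4), gives

$$\Delta(s)\le\sqrt2\,\big(2^{cP-k}+2^P\Delta(s)^2\big).$$

Since $\Delta$ is continuous and $\Delta(0)=0$, it follows that $\Delta(s)\le2^{cP-k+2}$. The bound on the second polynomial then gives

$$\|Q(Z(t_0+s))-q(s)\|\le2^{cP-k}\le\tfrac1{10}.$$

For $|s|\le\delta/20$ we have $\|q(s)\|\le\frac12+\frac2{19}$. If $d(Z)<\delta/20$, the tilt would thus be at most $\frac34$ on the whole disk of the lift. By (4.4) and (4.5), the lift would extend continuously, with tame values, to the closed disk. By the inverse function theorem it would extend to a larger disk. Since $d(Z)<\rho$, this contradicts the definition of $d(Z)$, and the claim is proved.

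Take $r=\delta/40$. Then $d(Z)/80\le r\le d(Z)/2$. For $|s|\le r$, the computed value of $z(s)$ is within $2^{-c'P}$ of $Z(t_0+s)$, provided $c''$ is large enough. Newton's method refines it to the required accuracy. QED
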